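# Worst-case convergence time of independent adaptive learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long the independent adaptive learners of Melo and Lopes can take to reach equilibrium. Each learner samples $K$ of its last $m$ plays and favors the action with the best average payoff. We construct a single potential game, solved by two rounds of strict dominance, in which they need $e^{\Omega(Km)}$ rounds with high probability. This holds for all $K\ge3$ and large $m$, provided exploration decays at least polynomially. The order of the exponent is optimal: with exploration rate $t^{-\gamma}$, $1/2<\gamma<1$, and $2\le K\le 2(m+1)/3$, the learners converge in every weakly acyclic game, in expected time $e^{O(Km)}$. The fraction $2/3$ cannot be replaced by fractions arbitrarily close to $1$. For large $K$ and $m$, the lower bound on the expected time extends to every two-action game with at least eleven players, after adding payoff terms that leave all incentives unchanged.

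## 1 Introduction

Agents that learn in a shared environment may or may not see what the others do. Claus and Boutilier [3] call the two kinds *joint-action learners* and *independent learners*. A standard method for the first kind is Young's adaptive play [13], in which each player best-responds to a sample of $K$ of the last $m$ joint actions. It converges in a weakly acyclic game when $K\le m/(L+2)$, where $L$ is the largest distance to equilibrium in the best response graph.

Melo and Lopes [8] proposed a version for independent learners, in which a player samples only its own actions and payoffs. They state a convergence theorem under Young's condition and suggest applying the method to systems with many agents. Their work leaves open how long convergence takes and how large the sample may be.

Several earlier works are close to these questions. Josephson and Matros [6] study imitation of the most successful sampled action and characterize its long-run outcomes as mistakes vanish. The usual convergence argument for such processes repeats one sample until it has produced $K$ identical plays, which requires $K$ to be at most about $m/2$. Marden et al. [7] give other payoff-based methods for weakly acyclic games.

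It is also known that learning from payoffs can preserve inferior actions. Ellison and Fudenberg [4] show that larger samples favor diversity, and Mertikopoulos and Viossat [9] show that samples of size three or more can protect dominated actions by favoring rare ones. We use this idea for bounded $K$. Banchio and Mantegazza [2] show that correlated estimates can make Q-learners cycle in the prisoner's dilemma; see also Xu and Zhao [12]. Our construction for large $K$ also uses correlation, but its cycle is driven by the expiry of old records. Exponential lower bounds in potential games are known for other methods as the game grows [1]. Here the game is fixed and the parameters of the learner grow.

In this paper we show that the worst-case expected convergence time is $e^{\Theta(Km)}$ for $3\le K\le2(m+1)/3$ and exploration rate $t^{-\gamma}$, $0<\gamma<1$. The lower bound holds in a game that adaptive play solves in $3m$ rounds. It covers the parameters allowed by Young's condition, where it reaches $e^{\Omega(m^2)}$ although the process has only $e^{O(m)}$ states. For $\gamma>1/2$, we also show that the largest sampling fraction guaranteeing convergence in all weakly acyclic games is at least $2/3$ and strictly less than $1$.

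## 2 Background

### 2.1 Strategic games

Let $\Gamma=(N,(\mathcal A_k),(r_k))$ be a finite game with joint action set $\mathcal A$. Its *best response graph* has an edge from $a$ to $b$ when they differ only in the action of one player $k$ and $b_k$ is a best response to $a_{-k}$. The sinks are the strict Nash equilibria. The game is *weakly acyclic* if every vertex has a path to a sink, and $L(\Gamma)$ is then the largest distance from a vertex to the set of sinks.

The game is a *potential game* [10] if there is a function $\Phi$ such that $r_k-\Phi$ does not depend on $a_k$, for every $k$.

### 2.2 Adaptive play

In adaptive play the first $m$ rounds are uniformly random. In each later round, every player draws $K$ of the last $m$ joint actions without replacement and best-responds to its sample.

We call the last $m$ rounds the *memory*. The *settling time* $\tau$ is the first round at whose end the memory consists of $m$ copies of one Nash equilibrium.

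### 2.3 Independent adaptive learning

Independent adaptive learning [8] starts in the same way, but a player's record of a round contains only its own action and payoff. The player samples $K$ of its last $m$ records and estimates each action by its average payoff in the sample. An unsampled action receives the estimate $-\infty$, or a fixed number at least $1$ below every payoff. A *policy* then selects an action from the estimates. Players sample and randomize independently.

The *$t^{-\gamma}$-greedy* policy explores in round $t$ with probability $t^{-\gamma}$, by playing a uniformly random action. Otherwise it chooses uniformly among the actions with the largest estimate. For $0<\gamma\le1$ it is greedy in the limit with infinite exploration [11], as required in [8]. Our lower bounds apply to a larger class.

**Definition 2.1.** A policy is *polynomially greedy* if for every $\delta>0$ there is $\gamma>0$ such that, for all large $t$ and all estimates, the probability of selecting an action whose estimate is more than $\delta$ below the best is at most $t^{-\gamma}$.

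This class contains the greedy policy, the $t^{-\gamma}$-greedy policies, and Boltzmann exploration with temperature $O(1/\log t)$. Policies are held fixed as $K$ and $m$ vary. We do not use the convergence theorem of [8].

## 3 Convergence time of independent adaptive learning

### 3.1 Upper bound

**Lemma 3.1.** *For every game there is $C$ such that the following holds for $2\le K\le2(m+1)/3$. From any memory, greedy play reaches a constant memory within $Cm$ rounds with probability at least $e^{-CKm}$.*

PROOF. Let $q=\max_k|\mathcal A_k|$. Suppose first that $m\ge2qK$. A player's most frequent action fills its whole sample with probability at least $((m/q-K)/m)^K\ge(2q)^{-K}$. It is then played, so its count does not decrease. Requiring this of all players for $m$ rounds proves the claim.

Now let $m<2qK$. Any prescribed samples and tie-breaks in one round have probability at least $(2^{-m}/q)^N=e^{-O(K)}$. Greedy play never restores a forgotten action. It therefore suffices to take a player $k$ that remembers several actions and prescribe $O(m)$ rounds in which it forgets one.

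Put $d=m-K$ and $D=d+1$. The hypothesis says that $m\le3D-1$. If a remembered action of $k$ ever has at most $d$ records, the player can omit them from every sample until they expire. Assume that this never happens in the rounds prescribed below. Then $k$ remembers exactly two actions, each with at most $m-D\le2D-1$ records.

Let all players sample the latest $K$ rounds and reuse that sample, with the same tie-break, for $D$ rounds. The sample stays in memory for that long. Repeating this produces blocks of $D$ identical joint actions. Let $v_i$ be the payoff of $k$ in block $i$. Some $i$ with $3\le i\le2|\mathcal A|+2$ satisfies
$$v_i\ge\max(v_{i-1},v_{i-2}),$$
since otherwise $\max(v_{2j-1},v_{2j})$ would decrease strictly through $|\mathcal A|+1$ values. At the end of block $i$, no payoff remembered by $k$ exceeds $v_i$.

Let $u$ be the action of $k$ in that block. In each of the next $m-D$ rounds, the block is still in memory and at most $d$ records of $u$ lie outside it. Let $k$ omit those records, together with any others needed to make $d$ omissions. At least one record of the block is sampled, so the estimate of $u$ is $v_i$, and $k$ can play $u$ again. After these rounds it remembers only $u$. □

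**Theorem 3.2.** *Let $\Gamma$ be weakly acyclic and let all players be $t^{-\gamma}$-greedy, with $0<\gamma<1$. There is $C=C(\Gamma,\gamma)$ such that, whenever $2\le K\le2(m+1)/3$,*
$$\mathbb E[\tau]\le e^{CKm}.$$
*If also $\gamma>1/2$, the players' strategies converge to a strict Nash equilibrium with probability 1.*

PROOF. Constants may change from line to line. Consider rounds in $[t,2t]$, with $t>m$. In any round, the probability that nobody explores is bounded below by a positive constant. Lemma 3.1 therefore remains valid with exploration.

Suppose the memory is constant at $a$, and let $(a,b)$ be the first edge of a shortest path to a sink, with mover $k$. With probability bounded below, the next exploration occurs within $\lceil t^\gamma\rceil$ rounds, is made by $k$ alone, and selects $b_k$. Suppose nobody explores in the following $m-1$ rounds, so that the other players keep their actions. When $k$ holds $j$ records of $b_k$, it samples one with probability at least $j/m$, and then plays $b_k$ with probability at least $1/2$. Thus the memory becomes constant at $b$ with probability at least $e^{-Cm}$.

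At most $L(\Gamma)$ edges are needed. Hence every stretch of $\ell=\lceil C(m+t^\gamma)\rceil$ rounds in $[t,2t]$ produces a memory constant at a strict equilibrium with conditional probability at least $e^{-CKm}$. The probability that this never happens in $[t,2t]$ is at most
$$\exp\big(-e^{-CKm}\lfloor t/\ell\rfloor\big).$$
For $t\ge e^{C'Km}$ this is at most $\exp(-t^{(1-\gamma)/2})$. Summing gives the bound on $\mathbb E[\tau]$. By Borel–Cantelli, such memories occur infinitely often.

If $\gamma>1/2$, then $\sum_t t^{-2\gamma}<\infty$. Almost surely, from some time on, any $m+1$ consecutive rounds contain at most one exploration. Take a later time at which the memory is constant at a strict equilibrium $a^*$. Inductively, every subsequent memory differs from it by at most one unilateral deviation. Since $K\ge2$, the deviator samples its equilibrium action and strictly prefers it. The others remember only their equilibrium actions. So $a^*$ remains the unique greedy choice forever. □

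### 3.2 Lower bounds

The next two theorems are proved in Section 4.

**Theorem 3.3.** *There are a constant $c>0$ and a potential game $\Gamma^*$, with two actions per player and solved by two rounds of elimination of strictly dominated actions, with the following property. Let the policies be polynomially greedy, let $m$ be sufficiently large, and let $3\le K\le m$. Put*
$$T=\begin{cases}e^{cKm}&\text{if }K<(1-c)m,\\ \infty&\text{otherwise.}\end{cases}$$
*With probability at least $1-e^{-cm}$, any $m$ consecutive rounds up to time $T$ include at least $cm$ rounds in which a strictly dominated action is played. In particular, $\tau\ge T$ with that probability.*

The game $\Gamma^*$ is weakly acyclic, so Theorems 3.2 and 3.3 match up to the constant in the exponent. Adaptive play performs one round of elimination every $m$ rounds, so in the same game it has $\tau\le3m$.

**Theorem 3.4.** *Let $\Gamma$ be any game with at least eleven players and two actions each. There are functions $g_k(a_{-k})$ and constants $c,K_1>0$ such that the following holds in the game with payoffs $r_k+g_k$, for polynomially greedy policies and sufficiently large $m$:*

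- *if $K\ge K_1$, then $\mathbb E[\tau]\ge e^{cKm}$;*
- *if $K\ge(1-c)m$, then $\mathbb P[\tau=\infty]>0$.*

Adding $g_k$ changes neither the best response graph nor the law of adaptive play. Among these games, therefore, no hypothesis on the best response graph can improve the order $Km$.

### 3.3 Regular play

Call a round $t>m$ *regular*, with tolerance $\delta\in(0,1)$, if for every player:

- the distribution of joint actions in its sampled rounds is within $\ell_1$-distance $\delta$ of that in the memory;
- the estimate of its chosen action is within $\delta$ of its best estimate.

The play is *$\delta$-regular up to $T$* if any $m$ consecutive rounds contain at most $\delta m$ irregular rounds $t$ with $m<t\le T$.

**Lemma 3.5.** *There are $c,K_0>0$, depending only on $\delta$ and the size of the game, such that the following holds for polynomially greedy policies and large $m$. Given any first $m$ rounds, with probability at least $1-2e^{-m}$ the play is $\delta$-regular up to $e^{cKm}$ if $K\ge K_0$, and forever if $K\ge(1-\delta/2)m$.*

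PROOF. Hoeffding's inequality [5] holds for sampling without replacement: a sample frequency deviates by more than $x$ with probability at most $2e^{-2Kx^2}$. So, for large $K$ and $m$, round $t$ is irregular with conditional probability at most $q_t=e^{-c'K}+Nt^{-\gamma}\le1$. The $m$ rounds starting at $t$ contain more than $\delta m$ irregular rounds with probability at most
$$2^mq_t^{\delta m}\le4^me^{-c'\delta Km}+4^m(Nt^{-\gamma})^{\delta m}.$$
Take $c=c'\delta/2$. For large $K_0$, the first term sums to at most $e^{-m}$ over $t\le e^{cKm}$. For large $m$, the second sums to at most $e^{-m}$ over all $t>m$.

Every sample is within distance $2(m-K)/m$ of the memory. If $K\ge(1-\delta/2)m$, the first term is therefore absent. □

We now rescale time so that the memory has length
$$w=33/4.$$
A round lasts $w/m$, and we assume $m\ge1/\delta$. During $\delta$-regular play, irregular rounds occupy time $O(\delta)$ in any window $[s-w,s]$. We will repeatedly use the following consequence of the definition.

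*At a regular time $s$, any action that occupies time at least $\lambda$ in $[s-w,s]$ has an estimate within $O(\delta)$ of its average payoff over that window.*

Here $\delta$ is small, and the constant depends only on $\lambda$ and a bound on the payoffs.

## 4 Games with slow convergence

All players in this section have two actions, $A$ and $B$. The ring game supports a stable cycle. The starter game leads into that cycle from the random initial rounds. The parity game handles bounded $K$.

### 4.1 Ring game

Fix a small $\kappa\in(0,1/10)$. Define $\rho_j$, $j\in\mathbb Z_{11}$, by Table 1, and put
$$\rho(u)=\rho_{\lfloor u\rfloor},\qquad S(u)=\int_{u-w}^u\rho(v)\,dv.$$
The function $S$ has period $11$ and is linear between the tabulated points.

| $j$ | $\rho_j$ | $S(j)$ | $S(j+\frac14)$ |
|---|---|---|---|
| 0 | $0$ | $0$ | $1$ |
| 1 | $5+\kappa$ | $7/4$ | $(13+\kappa)/4$ |
| 2 | $-4$ | $7+\kappa$ | $6+\kappa$ |
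| 3 | $-1$ | $3+\kappa$ | $11/4+\kappa$ |
| 4 | $0$ | $5/4+\kappa$ | $1+\kappa$ |
| 5 | $0$ | $1/4-\kappa/2$ | $-\kappa$ |
| 6 | $1$ | $\kappa/2$ | $1/4+\kappa$ |
| 7 | $1+2\kappa$ | $1+\kappa$ | $5/4+3\kappa/2$ |
| 8 | $-2\kappa$ | $2+3\kappa$ | $2+5\kappa/2$ |
| 9 | $0$ | $2+\kappa$ | $2+\kappa$ |
| 10 | $0$ | $(\kappa-7)/4$ | $-3$ |

*Table 1: Payoffs along the cycle and their window sums.*

The zeros of $S$ in $[0,11)$ are $0$, $z_1\in(5.1,5.25)$, $5.75$ and $z_2\in(9.6,9.7)$. It is negative exactly on $(z_1,5.75)\cup(z_2,11)$. Consequently, on any interval of length $6$, it takes each sign for time at least $1/2$.

The *ring players* are indexed by $\mathbb Z_{11}$. Let $X$ be the set of those playing $B$. We say that the play is in *phase* $n\in\mathbb Z_{11}$ if
$$\{n+1\}\subseteq X\subseteq\{n+1,n+2,n+6\}.$$
The differences $\pm1,\pm4,\pm5$ are distinct modulo $11$, so a set has at most one phase.

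Define $f_k(a_{-k})=\rho_{n-k}$ if some action of $k$ puts the play in phase $n$, and $f_k=0$ otherwise. To check consistency, suppose that $X\ni k$ has phase $n$ and that $X\setminus\{k\}$ has a different phase. Then $k=n+1$, and $X\setminus\{k\}$ is $\{n+2\}$ or $\{n+6\}$. The prescribed values agree because $\rho_{10}=\rho_0=\rho_4=0$.

In every phase, the players using $B$ receive $f_k=0$, since $\rho_5=\rho_9=\rho_{10}=0$. Also $f_k=0$ when all ring players use $B$.

In the *ideal cycle*, player $k$ uses $B$ at time $s$ exactly when $S(s-k)<0$. The phase is then $n$ throughout $(n,n+1)$. Over a window, player $k$ collects a total of $0$ with $B$ and $S(s-k)$ with $A$. Thus every player chooses the action with the better average, even though its own action has no effect on its payoff.

The stability of this cycle is governed by the numbers $c_i=4+\rho_{10-i}$:
$$(c_0,\dots,c_7)=(4,\,4,\,4-2\kappa,\,5+2\kappa,\,5,\,4,\,4,\,3),\qquad\sum_ic_i=33=4w.$$

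**Lemma 4.1.** *For small $\kappa$ there is $C$ with the following property. If $y_0=\dots=y_7=0$ and $|\sum_{i=0}^7c_iy_{j-i}|\le e$ for $8\le j\le n$, then $|y_j|\le Ce$ for all $j\le n$.*

PROOF. It suffices that all roots of $\sum_ic_iz^{7-i}$ lie in the open unit disc, since the impulse response of the recurrence is then summable. By continuity we may take $\kappa=0$.

We use the Schur–Cohn test. If $|b_0|>|b_d|$, a real polynomial with coefficients $(b_0,\dots,b_d)$, leading coefficient first, has all roots in the open disc if and only if the polynomial with coefficients $b_0b_i-b_db_{d-i}$, $0\le i<d$, does. Up to positive factors, the reductions are
$$(4,4,4,5,5,4,4,3)\to(7,4,4,5,5,4,4)\to(33,12,8,15,19,12)$$
$$\to(45,8,4,19,23)\to(136,-7,8,61).$$
The last polynomial has all roots in the open disc because $136>7+8+61$. □

Fix such a $\kappa$. In the next lemma the origin of time is arbitrary. The ring may be part of a larger game.

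**Lemma 4.2.** *There is $\eta>0$ such that, for all $\lambda\in(0,1/4]$ and $R>0$, the following holds for sufficiently small $\delta$. Suppose that each ring player $k$ has payoffs bounded by $R$, and that:*

*(a) at regular times after $w$, its payoff is within $\delta$ of $f_k$;*

*(b) for every $s\in[0,w]$, the total payoff it collected with $A$ during $[s,w]$ is within $\eta$ of $\int_s^w\rho(v-k)\,dv$;*

*(c) it used each action for time at least $\lambda$ in $[w-1,w]$, and $\int_0^w|r_k|\,\mathbb I[a_k=B]\,dv\le\eta\lambda$.*

*Then, as long as the play is $\delta$-regular, each ring player uses each action for time at least $\lambda$ in every window $[s-w,s]$ with $s\ge w$.*

PROOF. Put $\mu=1/100$. We choose a small $\sigma<\mu$, then $\eta$ much smaller than $\sigma$, and finally $\delta$. The constants in $O(\sigma)$ and $O(\eta)$ are absolute. We take $\delta$ so small that every $O(\delta)$ term below is less than $\eta\lambda$.

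We construct phase boundaries $t_j$, starting with $t_j=j$ for $0\le j\le8$, and write $x_j=t_{j+1}-t_j$. At step $n\ge8$ we maintain three properties. The last two concern regular times in $[w,t_n+\mu]$, with $t_{n+1}$ read as $\infty$.

1. For $8\le j<n$, we have $|\sum_ic_i(x_{j-i}-1)|\le40\eta$.
2. The phase is $j$ on $[t_j,t_{j+1})$, except on the intervals $[t_j-\sigma,t_j+\sigma]$ with $j\ge9$. On such an interval it is $j-1$ or $j$, each for total time $\sigma+O(\delta)$.
3. At time $s\in[t_j,t_{j+1})$, player $k$ uses $A$ if $S(j-k+s-t_j)>0$ and $B$ otherwise, unless the argument is within $2\mu$ of a zero of $S$.

All three are vacuous for $n=8$. Given them at step $n$, define $p$ by
$$4(p-t_n)+\sum_{i=1}^7c_ix_{n-i}=33. \tag{1}$$
By Lemma 4.1, $x_j=1+O(\eta)$ for $j<n$, and $p=t_n+1+O(\eta)$.

We prove two claims by induction on the rounds, for regular times $s$ with $\max(w,t_n+\mu)\le s\le t_n+1+2\mu$.

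- Each player $k$ follows the sign of $S(n-k+s-t_n)$, unless the argument is at distance less than $\mu$ from a zero.
- The phase is $n$ if $s<p-10\eta$, is $n+1$ if $s>p+10\eta$, and is one of these two in between.

Assume the claims before time $s$. Each action then occupies time at least $\lambda$ in the window. For $s\le w+7$ this follows from (c). For later $s$, property 3 and the first claim give time at least $1/2-16\mu-O(\sigma)\ge1/4$.

Since $B$ earns $f_k=0$ in every phase, (a) and (c) show that its window average is at most $2\eta$ in absolute value. Let $Z_k(s)$ be the total collected with $A$ in the window. As $30/w>3$, we obtain
$$Z_k(s)>30\eta\ \Rightarrow\ k\text{ plays }A,\qquad Z_k(s)<-30\eta\ \Rightarrow\ k\text{ plays }B. \tag{2}$$

By (a), (b) and the description of the phases so far,
$$Z_k(s)=S(n-k+s-t_n)+O(\sigma).$$
At distance at least $\mu$ from its zeros, $|S|$ is bounded below. So (2) proves the first claim for small $\sigma$. It also shows that the phase is $n$ when $s\le t_n+1-\mu$.

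For the remaining $s$, the first claim determines the actions of all players except $n+1$. Among them, only $n+2$ uses $B$. The phase is therefore $n$ or $n+1$, according as player $n+1$ uses $B$ or $A$.

This player has $f_{n+1}=0$ in both phases. Moreover, $s-w$ is within $2\mu+O(\eta)$ of $t_{n-8}+3/4$, so the old end of the window cuts no exceptional interval of property 2. Hence, up to an error of at most $2\eta$, the total $Z_{n+1}(s)$ equals
$$-4\,(t_{n-7}-s+w)+\sum_{i=1}^7\rho_{10-i}\,x_{n-i}=4(s-p),$$
where the equality is (1). Now (2) proves the second claim.

Define $t_{n+1}$ as $p-10\eta$ plus the regular time spent in phase $n$ during $[p-10\eta,p+10\eta]$. Then $|t_{n+1}-p|\le10\eta$, which gives property 1. This choice balances the two phases around $t_{n+1}$ up to the irregular time. Since $20\eta\le\sigma$, property 2 follows, with an error that does not grow with $n$. The first claim gives property 3.

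This completes the induction. The required lower bound on the use of each action was established along the way. □

PROOF OF THEOREM 3.4. Take $R=7$, a value of $\lambda$ much smaller than $\eta$, and a small $\delta$ allowed by Lemma 4.2. Choose eleven players as the ring and add $\Lambda f_k$ to their payoffs, where $\Lambda\ge1$ and $\Lambda\ge\max|r_k|/\delta$. For the analysis, divide their payoffs by $\Lambda$. Regular rounds remain regular, and (a) holds.

Identify the initial random rounds with $[0,w]$. With probability at least $2^{-11m}$, up to rounding, the ring follows the ideal cycle until $w-4\lambda$, then plays all $A$ for time $2\lambda$, and then all $B$ for time $2\lambda$. In that case (b) and (c) hold.

Lemmas 3.5 and 4.2 now give $\mathbb E[\tau]\ge2^{-11m-1}e^{cKm}$, which exceeds $e^{cKm/2}$ for large $K$. They also give $\mathbb P[\tau=\infty]>0$ when $K\ge(1-\delta/2)m$. □

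### 4.2 Starter game

We now make entry into the cycle likely. The game $\Gamma_1$ has 23 players: the ring, eleven *starters*, and a *leader* whose action is denoted $a_\ell$.

Choose $\lambda$ much smaller than $\eta$, then $\zeta$ much smaller than $\eta\lambda$, then a large $H$, and finally a small $\delta$. The payoffs below are bounded uniformly in $\delta\le1$, so $\delta$ can be chosen last. Put
$$(s_1,\dots,s_{11})=(\zeta,\,1,\,2,\,\dots,\,8,\,w-3\lambda,\,w-\lambda),\qquad\beta_i=\frac{w-s_i}{w+s_i}.$$

The play is in *stage* $i$ if exactly the starters $1,\dots,i$ use $B$. For a ring player $k$, define
$$g_k=\begin{cases}-20/\zeta&\text{in stage }0,\\ \rho_{i-1-k}&\text{in stage }i,\ 1\le i\le9,\\ f_k&\text{in stage }11,\\ 0&\text{otherwise.}\end{cases}$$
This function does not depend on $a_k$. Let $\bar g_k$ be its mean under uniform play. The payoffs are given in Table 2.

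| Player and action | $a_\ell=A$ | $a_\ell=B$ |
|---|---|---|
| ring player $k$, $A$ | $g_k+\delta$ | $-\bar g_k+40/\lambda$ |
| ring player $k$, $B$ | $g_k$ | $-\bar g_k$ |
| starter $i$, $A$ | $0$ | $2$ |
| starter $i$, $B$ | $H$ | $2\beta_i-H$ |

*Table 2: Payoffs in the starter game.*

Let $\Phi$ be the sum of these 22 payoffs with the terms $g_k$ and $-\bar g_k$ removed, plus $M\,\mathbb I[a_\ell=A]$. The leader receives $\Phi$. Choose $M$ so that each of its payoffs from $A$ exceeds each of its payoffs from $B$ by at least $1$.

Then $\Phi$ is a potential. Action $A$ is strictly dominant for the leader and the ring. Once the leader's action $B$ is eliminated, $B$ is strictly dominant for the starters. Letting the leader move first and then each other player shows that $\Gamma_1$ is weakly acyclic.

Place the initial random rounds on $[-w,0]$. Let $E$ be the event that, in every interval $[-s,0]$ with $s\le w$, each joint action occupies time within $\delta$ of $s/|\mathcal A|$. Hoeffding's inequality and a union bound give $\mathbb P[E]\ge1-e^{-c'm}$ for some $c'>0$ and all large $m$.

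**Lemma 4.3.** *On $E$, as long as the play in $\Gamma_1$ is $\delta$-regular, each ring player uses $B$ for time at least $\lambda/3$ in every window.*

PROOF. All statements about choices refer to regular times. Put $\xi=\zeta^2$.

*The leader.* Inductively, $A$ occupies time at least $w/2-O(\delta)$ in its memory. It is therefore sampled and chosen.

*The starters.* We claim that starter $i$ uses $A$ until $s_i-\xi$ and uses $B$ from $s_i+\xi$ on. Let $b=b(s)$ be the time it has spent on $B$ in $[0,s]$. For $s\le s_i+\xi$, its window averages for $A$ and $B$ are, up to $O(\delta)$,
$$\frac{w-s}{w+s-2b}\qquad\text{and}\qquad\frac{\beta_i(w-s)+2Hb}{w-s+2b}.$$
Until $s_i-\xi$, we have $b=O(\delta)$ inductively. The first average then exceeds the second by a constant multiple of $\xi$, and the starter uses $A$.

Suppose that $b(s_i+\xi)<3w/H$. For large $H$, the second average then exceeds the first by a constant multiple of $\xi$ throughout $[s_i+\xi/2,s_i+\xi]$. This forces $b(s_i+\xi)\ge\xi/2-O(\delta)$, a contradiction.

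Whenever the window contains time at least $3w/H$ of $B$ played after time $0$, the average of $B$ is at least $3-O(\delta)$. No payoff from $A$ exceeds $2$, so the starter chooses $B$. This condition holds at $s_i+\xi$. It persists because none of these records expires before $w$, and $w-s_i-\xi\ge\lambda/2>6w/H$. The claim follows.

*The ring during $[0,w]$.* We claim that all ring players use $A$ until $w-3\lambda+\xi$, and use $B$ on $[w-\lambda-\xi,w]$. Between these times the stage is 10, so $g_k=0$ whatever they do.

Assume the claim before time $s$. Each action occupies time at least $\lambda/2-O(\delta)$ in the window. Action $B$ has mean zero under uniform play and has earned zero at regular times since then. Its average is thus $O(\delta)$. The window total for $A$ is
$$\frac{10(w-s)}{\lambda}-P(s)+I_k(s)+O(\delta).$$
The first term comes from the remaining random rounds. The term $P(s)$ comes from stage 0: it satisfies $0\le P(s)\le20+O(\zeta)$, and $P(s)=20+O(\zeta)$ for $s\ge2\zeta$. The term $I_k(s)$ comes from stages 1 to 9, and $|I_k(s)|\le8$ by Table 1.

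The total is therefore at least $1$ for $s\le w-3\lambda+\xi$, and at most $-1$ for $s\ge w-\lambda-\xi$. This proves the claim.

*Entry into the cycle.* After time $w$ the stage is 11, and ring payoffs at regular times are within $\delta$ of $f_k$. At time $w+2\zeta$, the random rounds and stage 0 have expired. Translate time by $2\zeta$ and apply Lemma 4.2 with $\lambda/2$ in place of $\lambda$.

Condition (a) has just been checked. The error in (b) is $O(\lambda)+O(\delta)\le\eta$. Each action was used for time at least $\lambda/2$ in the last unit of time, and the integral in (c) is $O(\zeta)+O(\delta)\le\eta\lambda/2$.

Lemma 4.2 covers all windows from then on. The earlier windows are covered by the preceding paragraphs. □

### 4.3 Parity game

Let $K_0\ge3$ be the constant of Lemma 3.5 for $\Gamma_1$ and the chosen $\delta$. The game $\Gamma_2$ has $G$ players, with $G$ to be fixed below. Player $k$ receives
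$$\pi_k(a_{-k})+\frac{\mathbb I[a_k=A]}{2K_0^2},$$
where $\pi_k\in\{0,1\}$ is the parity of the number of other players using $B$. This is a potential game in which $A$ is strictly dominant.

**Lemma 4.4.** *There are $G$ and $c>0$ such that the following holds in $\Gamma_2$ for polynomially greedy policies, $3\le K\le K_0$ and large $m$. With probability at least $1-e^{-cm}$, each player uses $B$ at least $cm$ times in any $m$ consecutive rounds up to time $e^{cm}$.*

PROOF. Say that an action *wins* a sample if it is the only action sampled, or if both are sampled and it has the strictly larger average parity. Distinct average parities differ by at least $K_0^{-2}$. A winning action is therefore chosen with probability $1-o(1)$ as $m\to\infty$.

Consider $K$ independent records, each showing action $u$ with probability $x$ and carrying an independent fair parity. Let $h_K(x)$ be the probability that $u$ wins. This is a polynomial with $h_K(0)=0$, $h_K(x)\ge x^K$, and
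$$h_K'(0)=\tfrac K2\,(1-2^{1-K})\ge\tfrac98.$$
Hence there are $0<\theta\le p<1/4$ such that $h_K(x)\ge p+\theta$ for all $x\in[p,1]$ and $3\le K\le K_0$. Choose $G$ with $(1-2p)^{G-1}\le\theta/(4K_0)$.

For a player and a window, compare the empirical distribution of (action, parity) with the average of its conditional distributions given the past. By the Azuma–Hoeffding inequality, their $\ell_1$-distance exceeds $\theta/(4K_0)$ with probability at most $8e^{-c'm}$, for some $c'>0$. Outside an event of exponentially small probability, no such deviation occurs up to time $e^{c'm/2}$.

We claim that, until the first such deviation, every player uses each action with conditional probability at least $p$. This holds in the initial rounds. Suppose it held in the last $m$ rounds. Given the past, a player's action and parity are independent, and the parity is within $\ell_1$-distance $(1-2p)^{G-1}$ of uniform.

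For either action $u$, the memory is therefore within $\theta/(2K_0)$ of a distribution of the kind defining $h_K(x)$, with $x\ge p$. Sampling without replacement changes probabilities by at most $K^2/m$. So $u$ is chosen with probability at least $p+\theta-\theta/2-o(1)\ge p$.

This proves the claim, and each action has frequency at least $p/2$ in every window concerned. □

PROOF OF THEOREM 3.3. Let $\Gamma^*$ consist of $\Gamma_1$ and $\Gamma_2$, played by disjoint sets of players. It is a weakly acyclic potential game solved by two rounds of strict dominance, and its two parts evolve independently.

For $3\le K\le K_0$, apply Lemma 4.4 and divide its constant by $K_0$. For $K\ge K_0$, apply Lemmas 3.5 and 4.3 to $\Gamma_1$. The same lemmas give $T=\infty$ when $K\ge(1-\delta/2)m$. Taking $c$ small enough completes the proof. □

## 5 Conclusions

For $3\le K\le2(m+1)/3$ and exploration rate $t^{-\gamma}$, $0<\gamma<1$, the worst-case expected settling time of independent adaptive learning in weakly acyclic games is $e^{\Theta(Km)}$. In the game $\Gamma^*$, adaptive play needs at most $3m$ rounds. Larger samples make the independent learners slower there, because they measure a misleading average more reliably.

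Several questions remain. For $1/2<\gamma<1$ we have placed the critical sampling fraction in $[2/3,1)$, but have not found its value. We made no attempt to optimize constants: the example uses 23 players for large $K$, and a much larger fixed number to cover every $K\ge3$. Our lower bounds do not address $K\le2$, exploration that decays more slowly than every power of $t$, two-player games, or fully cooperative games.
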